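\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}[theo]{Lemma}

\newcommand{\C}{\mathcal{C}}
\newcommand{\wt}[1]{\mathsf{wt}(#1)}
\newcommand{\qed}{\mbox{\rule{1.6mm}{4.3mm}}}

\begin{document}
\title{\bf A short proof of the Roychowdhury--Vatan bounds\\ for weakly self--dual codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roychowdhury and Vatan proved that, for $0<w<\frac n2$, the number of words of weight $w$
in a binary weakly self--dual code of length $n$ is at most $2^{\frac12H_2(\frac wn)n}$
and at most $\sqrt e\,(n-w+1)^{w/2}$. We give a self--contained proof of both bounds in a
few lines. Each codeword splits into two parts, either of which determines the other, and
the inequality $\sqrt{ab}\le\frac12(a+b)$ does the rest. The proof needs no unitary
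operations, MacWilliams identity or entropy inequalities, and it is valid for all $0<w<n$.
\end{abstract}

\section{Background}

Let $\C$ be a binary linear $[n,k]$ code, and let $A_w$ be the number of its words of
Hamming weight $w$. The usual benchmark for $A_w$ is $2^{k-n}\binom nw$, the value
suggested by random codes. In \cite{KL} this benchmark is shown to be an asymptotic upper
bound for doubly--even self--dual codes, on an interval of weights around $\frac n2$ that
depends on the minimum distance.

In \cite[Theorem 3.5]{RV} Roychowdhury and Vatan assume only that $\C$ is
{\em weakly self--dual}, i.e., $\C\subseteq\C^\perp$. For $0<w<\frac n2$ they obtain
\begin{equation}
 A_w\le 2^{\frac12H_2(\frac wn)n}
\label{b1}
\end{equation}
and
\begin{equation}
 A_w\le \sqrt e\,(n-w+1)^{w/2},
\label{b2}
\end{equation}
where $H_2(p)=-p\log_2p-(1-p)\log_2(1-p)$. Their proof applies a tensor power of a
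$2\times2$ unitary matrix to the quantum state of $\C^\perp$. The resulting norm inequality
is transferred to $\C$ by the MacWilliams identity, rewritten by two changes of variable,
and optimized.

Two other lines of work lead to such bounds. The first concerns {\em balanced} codes, those
having a family of information sets that covers all coordinates equally often. They satisfy
\begin{equation}
 A_w\le 2^{kH_2(\frac wn)},\qquad 0<w\le\frac n2 .
\label{balanced}
\end{equation}
This goes back to Massey, Piret and Shparlinski \cite{Ma,Pi,Sh}. The proof in
\cite[Theorem 3.3]{FL} uses subadditivity of entropy, concavity, and a product
construction. A self--dual code has two complementary information sets (see, e.g.,
\cite{CGKS}), so (\ref{balanced}) contains (\ref{b1}) when $\C=\C^\perp$.

The second concerns geometric entanglement. For a weakly self--dual code, the largest
overlap of the state $2^{-k/2}\sum_{c\in\C}|c\rangle$ with a product state is $2^{-k/2}$;
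see \cite{CJ} and \cite[Theorem 7]{OWBV}, and see \cite{DZ} for arbitrary binary linear
codes. Taking a product state with equal factors recovers the key inequality of \cite{RV}.

Here {\it we prove (\ref{b1}) and (\ref{b2}) directly from a generator matrix}, for every
binary weakly self--dual code and all $0<w<n$. None of the results above is used.

The contribution is the short argument, and its ingredients have precedents.
Lemma~\ref{split} is standard; it appears in \cite{CGKS} for self--dual codes, and its
matrix identity is used in \cite{CJ}. The statement of Lemma~\ref{root} is a
reparametrization of \cite[Lemma 3.4]{RV}. Its proof is an elementary counterpart of
bounding an overlap across a bipartition, as in \cite{MMV}. Compared with the earlier
routes, one use of $\sqrt{ab}\le\frac12(a+b)$ takes the place of the two transforms of
\cite{RV}, of the entropy estimates of \cite{FL}, and of the entanglement calculations.

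\section{Splitting the codewords}

All codes are binary and linear. We assume $k\ge1$, since the bounds are trivial for the
zero code. We write $\wt{x}$ for the Hamming weight of $x$, and $(x,y)$ for the
concatenation of $x$ and $y$. Permuting the coordinates of a code does not change its
weights.

\begin{lm}
The coordinates of a weakly self--dual $[n,k]$ code can be ordered so that, when the
codewords are written as $(x,y)$ with $x\in\{0,1\}^k$ and $y\in\{0,1\}^{n-k}$, no two
codewords have the same $x$ and no two have the same $y$.
\label{split}
\end{lm}

{\bf Proof.}
By Gaussian elimination, for some order of the coordinates the code has a generator matrix
$G=(I_k\mid B)$. The codewords are then the pairs $(x,y)$ with $y=xB$, so $x$ determines
$y$. Weak self--duality says that $GG^{T}=0$ over GF(2), that is, $BB^{T}=I_k$. Hence
$yB^{T}=xBB^{T}=x$, so $y$ determines $x$. \qed

\section{Bounds for the weight distribution}

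Fix a real number $0<p<1$. For a binary word $x$ of any length $m$, let
\[ P(x)=p^{\wt{x}}(1-p)^{m-\wt{x}} \]
be the probability of getting $x$ in $m$ tosses of a coin with bias $p$. The values of $P$
on the words of a given length add up to $1$, and $P(c)=P(x)P(y)$ if $c=(x,y)$.

\begin{lm}
If $\C$ is weakly self--dual and $0<p<1$, then $\sum_{c\in\C}\sqrt{P(c)}\le1$.
\label{root}
\end{lm}

{\bf Proof.}
Split the codewords as in Lemma~\ref{split}. Then
\[ \sum_{(x,y)\in\C}\sqrt{P(x)P(y)}\;\le\;
   \frac12\sum_{(x,y)\in\C}P(x)+\frac12\sum_{(x,y)\in\C}P(y)\;\le\;\frac12+\frac12, \]
where the last step holds because no $x$ and no $y$ occurs twice. \qed

\begin{theo}
Let $\C$ be a binary weakly self--dual code of length $n$, and let $0<w<n$. Then
\[ A_w\le 2^{\frac12H_2(\frac wn)n}
   \qquad\mbox{and}\qquad A_w\le\sqrt e\,(n-w+1)^{w/2}. \]
\label{main}
\end{theo}

{\bf Proof.}
Keeping only the codewords of weight $w$ in Lemma~\ref{root} gives
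\[ A_w\le p^{-w/2}(1-p)^{-(n-w)/2},\qquad 0<p<1. \]
For $p=\frac wn$ the right side equals $2^{\frac12H_2(\frac wn)n}$. For
$p=\frac1{n-w+1}$ it equals
\[ (n-w+1)^{w/2}\Big(1+\frac1{n-w}\Big)^{(n-w)/2}, \]
and the last factor is at most $\sqrt e$, since $1+t\le e^t$. \qed

\bigskip

{\bf Remark.}
The proof is complete at this point. We add that the same splitting gives a bound close to
the true maximum of $A_w$. All weights in a weakly self--dual code are even, so let
$0<w=2j<\frac n2$, and put $m=\lfloor\frac n2\rfloor$. Then
\begin{equation}
 A_w\le\frac{n}{n-2w}\binom mj .
\label{sharp}
\end{equation}
The weakly self--dual code $\{(x,x):x\in\{0,1\}^m\}$, with a zero coordinate appended if
$n$ is odd, has $A_w=\binom mj$. So (\ref{sharp}) is optimal to within the factor
$\frac n{n-2w}$.

To prove (\ref{sharp}) we use the pigeonhole step familiar from the Brouwer--Zimmermann
minimum distance algorithm (see \cite{Gr}). Since $BB^T=I_k$, the matrix $B$ has $k$
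independent columns; in particular $k\le m$. Let $z$ be the part of $y$ in these columns.
Each of the $k$--bit words $x$ and $z$ determines the codeword, and a codeword of weight
$2j$ has $\wt{x}\le j$ or $\wt{z}<j$. Also $\binom m{i-1}\le r\binom mi$ for $1\le i\le j$,
where $r=\frac j{m-j+1}<1$. Therefore
\[ A_w\le\binom mj+2\sum_{i<j}\binom mi\le\frac{1+r}{1-r}\binom mj
      =\frac{m+1}{m+1-w}\binom mj, \]
and (\ref{sharp}) follows from $m+1>\frac n2$.

\end{document}
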